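# Adapting to Misspecification in Contextual Bandits without Testing for It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known reductions from contextual bandits to regression adapt to unknown misspecification by monitoring their own rewards, through either a test or a master algorithm. We ask whether this monitoring is necessary, and show that it is not. We give a fixed rule whose action distribution at a context depends only on what an offline regression oracle has predicted at that context. It attains the optimal regret bound of Safe-FALCON with no additional logarithmic factor. Its guarantee also holds for every policy it deploys and, for convex classes, on all subpopulations at once, each paying only for the bias of the fitted models on that subpopulation. On an instance where FALCON+ and Safe-FALCON both have linear regret, its regret is $\tilde O(\sqrt T)$. The rule fits some models on small subsamples, and with a black-box oracle this is unavoidable: any consistent rule of this kind that always fits on a recent constant fraction of its history can be made to converge to the wrong arm by arbitrarily small bias.

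## 1 Introduction

A contextual bandit algorithm repeatedly sees a context, picks one of $K$ arms, and observes the reward of that arm alone. A practical way to build one is to fit a reward model by regression and favor the arms that the model prefers. FALCON+ (Simchi-Levi and Xu, 2022) does this optimally when the model class contains the true mean reward.

When the class is slightly wrong, the approach can break down. Krishnamurthy, Hadad and Athey (2021), henceforth KHA, observed in simulation that the regret of FALCON+ oscillates. Their remedy, Safe-FALCON, tests for a dip in rewards and then returns permanently to an earlier policy. If $B$ is the unknown squared bias of the regression, Safe-FALCON adds only $O(\sqrt{KB}\,T)$ to the regret bound of FALCON+.

A small example shows both the failure and the cost of this remedy. There are two arms and three equally likely contexts, and the reward vector is always $(1/2,0)$. For a small $\eta>0$, the models are
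$$
\phi_\theta(1)=\left(\tfrac12,0\right),\quad
\phi_\theta(2)=\left(\tfrac12,\theta\right),\quad
\phi_\theta(3)=\left(\tfrac12,0\right)+\eta(1-\theta)(1,1),\qquad \theta\in[0,1]. \tag{1}
$$
The model $\phi_0$ is everywhere within $\eta$ of the truth. But once arm 2 is rarely pulled, least squares prefers $\theta\approx1$, which fits context 3. The algorithm then pulls arm 2 at context 2, the estimate returns to $\theta\approx0$, and the cycle repeats. Safe-FALCON detects this and stops learning everywhere. It therefore has linear regret even at context 1, where every model is exact.

This paper asks whether the test is needed. Call an algorithm a *plug-in rule* if it uses rewards only by passing them to the oracle, and acts at each context only on the predictions made at that context. Such a rule never compares rewards with predictions, and cannot even tell how common a context is. Can it adapt to unknown misspecification?

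We show that it can, with no loss in the rate.

- **Optimal regret without a test.** Our plug-in rule, Clip-FALCON, has the regret bound of Safe-FALCON up to a constant factor. The corresponding bound holds in every single round (Theorem 1).
- **All subpopulations at once.** Regret on a set of contexts is controlled by the regression error on that set (Theorem 2 and Corollary 1). The algorithm is not told the sets, and there is no union bound over them.
- **Learning continues.** On example (1), FALCON+ and Safe-FALCON have linear regret almost surely, while Clip-FALCON has regret $\tilde O(\sqrt T)$ (Proposition 1). KHA suggested continued experimentation after misspecification appears as a direction for future work.
- **The training samples must change.** With a black-box oracle, no plug-in rule that fits on the data windows of FALCON+ can adapt, however it combines its past predictions (Theorem 3).

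The algorithm fits several models per epoch, on subsamples that range from large and unbalanced to small and balanced. It collects a little more data where these models disagree, and merges the predictions by clipping.

### 1.1 Related work

The closest work is KHA. Tests are also used by Krishnamurthy et al. (2023), while Foster et al. (2020) and Pacchiano et al. (2020) adapt through master algorithms. For linear models with uniformly bounded misspecification, adaptation without either device is known: see Lattimore et al. (2020) for a fixed action set and Takemura et al. (2021) for changing contexts. Those algorithms rely on the geometry of linear models, such as pointwise confidence widths, which a general oracle does not provide. To our knowledge, no plug-in rule was known to adapt at the optimal rate.

Qin and Zhang (2026) analyze a generalization of FALCON+ one context at a time, and extend their bounds to uniform misspecification. Our analysis is also per context. The finite-arm form of their algorithm is covered by our lower bound. Amortila et al. (2024) show that least squares amplifies misspecification on rarely sampled points, and example (1) uses the same mechanism. They avoid amplification with a new minimax estimator, whereas we keep the given oracle.

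We borrow several tools. Inverse gap weighting is due to Abe and Long (1999). Comparing estimators across scales is the method of Lepski (1990), and our clipping resembles the interval version of Goldenshluger and Nemirovski (1997). Sampling where models disagree goes back to Seung et al. (1992). We implement weights by rejection sampling, as in Zadrozny et al. (2003).

## 2 Theory

**Basic notation.** In round $t$, a context $x_t$ and a reward vector $r_t\in[0,1]^K$ are drawn independently of the past from a distribution $D$ with context marginal $D_{\mathcal X}$. A model is a map from context-arm pairs to $[0,1]$. Let $f^*(x,a)=\mathbb E[r_t(a)\mid x_t=x]$, let $\pi^*$ be its greedy policy, and let $\Delta(x,a)=f^*(x,\pi^*(x))-f^*(x,a)$. If the arm $a_t$ is drawn from the kernel $p_t$, we write
$$
\mathrm{Reg}_t(x)=\sum_a p_t(a\mid x)\Delta(x,a),\qquad
R_T=\sum_{t=1}^T\big[r_t(\pi^*(x_t))-r_t(a_t)\big].
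$$
All sets and functions are assumed measurable, and $C$ denotes a universal constant.

**Plug-in rules.** A plug-in rule calls the oracle on a fixed schedule. Its distribution $p_t(\cdot\mid x)$ is a fixed function of $t$ and of the prediction vectors $\hat f(x)\in[0,1]^K$ of the models fitted so far. Each call receives a subsample of the past rounds. The probability of including a round depends only on its index, its arm, and the earlier predictions at its context.

### 2.1 Regression oracle

A *weight* is a function $w(x,a)\in[0,1]$. For a distribution $Q$ on contexts, define
$$
\|h\|_{w,Q}^2=\mathbb E_{x\sim Q}\,\frac1K\sum_a w(x,a)h(x,a)^2 .
$$
We omit $Q$ when it is $D_{\mathcal X}$, and put $z_w=\|1\|_w^2$. Draw $(x,r)\sim D$ and a uniform arm $a$, and accept with probability $w(x,a)$. Let $D_w$ be the law of an accepted triple $(x,a,r(a))$. Mean squared error under $D_w$ is then $\|\cdot\|_w^2/z_w$.

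**Assumption 1.** For every weight with $z_w>0$, every $n\ge1$ and every $\zeta\in(0,1)$, the output $\hat f$ of the oracle on $n$ independent samples from $D_w$ satisfies, with probability at least $1-\zeta$,
$$
\|\hat f-f^*\|_w^2\le B+z_w\,\xi(n,\zeta).
$$
The constant $B\ge0$ is unknown. The rate $\xi$ is known and non-increasing in $\zeta$, and $n\xi(n,\zeta)$ is non-decreasing in $n$ and at least $\ln(1/\zeta)$.

For a class $\mathcal F$, the usual excess risk bound under $D_w$ reads
$$
\|\hat f-f^*\|_w^2\le\inf_{f\in\mathcal F}\|f-f^*\|_w^2+z_w\,\xi(n,\zeta). \tag{2}
$$
It implies Assumption 1 with $B$ equal to the approximation error of $\mathcal F$ under uniformly sampled arms. This is at most the $B$ of KHA, which is a maximum over kernels.

Unlike the assumption of KHA, ours allows the context marginal to be reweighted. Remark 1 in Appendix B gives a variant that leaves the marginal unchanged.

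### 2.2 Algorithm

Epoch $m=1,2,\dots$ has two halves of $n_m=2^{m-1}$ rounds each, and $m(t)$ is the epoch of round $t$. Given $\delta\in(0,1)$, set
$$
\zeta_m=\frac{\delta}{20m^3},\qquad \xi_m=\xi(n_m,\zeta_m),\qquad s_m=\sqrt{8K\xi_m}.
$$
Within epoch $m$ we write $s=s_m$ and use the scales $\epsilon_i=4^is$ for $i=0,\dots,m$.

The epoch starts with a model $\bar f_m$, where $\bar f_1\equiv0$. Let $\hat a(x)$ be its greedy arm, with ties broken by index, and let $g(x,a)=\bar f_m(x,\hat a(x))-\bar f_m(x,a)$. There are two subroutines.

- $\mathrm{Play}(u)$, for a weight $u$, runs for $n_m$ rounds. It picks each arm $a\ne\hat a(x)$ with probability $u(x,a)/K$, and otherwise picks $\hat a(x)$. Its kernel satisfies $p\ge u/K$ on all arms.
- $\mathrm{Fit}(w,\rho)$ requires $\rho w\le u$. It keeps each round of the preceding Play with probability $\rho w(x_t,a_t)/(Kp(a_t\mid x_t))$, and calls the oracle on the kept rounds. If none is kept, it returns $0$.

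**Algorithm 1: Clip-FALCON, epoch $m$.**

1. Run $\mathrm{Play}\big(s/(s+g)\big)$. This is the FALCON+ kernel with parameter $\gamma=K/s$.
2. For $i=0,\dots,m$, let $w_i=\epsilon_i/(\epsilon_i+g)$ and $f_i=\mathrm{Fit}(w_i,4^{-i})$.
3. For $i=0,\dots,m$, define the *disputed set*
$$
W_i=\Big\{(x,a):\ g(x,a)\le\epsilon_i,\ \ \max_{k\le i}|f_k(x,a)-f_0(x,a)|>\epsilon_i/64\Big\}.
$$
4. With $\rho_i=i^24^{-i}$, run $\mathrm{Play}\big(\max_{1\le i\le m}\rho_i\mathbb 1_{W_i}\big)$. For $i=1,\dots,m$, let $h_i=\mathrm{Fit}(\mathbb 1_{W_i},\rho_i)$.
5. Define $\bar f_{m+1}(x,a)$ as follows. Start from $y=f_0(x,a)$. For each $i$ with $\epsilon_i\ge g(x,a)$, in increasing order, project $y$ onto the interval $I_i$ of radius $\epsilon_i/32$ centered at
$$
\begin{cases}h_i(x,a)&\text{if }(x,a)\in W_i,\\ f_0(x,a)&\text{otherwise.}\end{cases}
$$
Output the final $y$.

Note that $W_0$ is empty, and that $y$ stays in $[0,1]$. Steps 3 and 5 are evaluated only at contexts that arrive. Clip-FALCON is a plug-in rule, does not need the horizon, and makes $O(\log^2T)$ oracle calls in $T$ rounds.

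### 2.3 Understanding Clip-FALCON

The model $f_k$ gives roughly equal weight to all arms with estimated gap below $\epsilon_k$. Relying on it costs about
$$
\epsilon_k+KB/\epsilon_k+s
$$
per round. The best index has $\epsilon_k\approx s+\sqrt{KB}$, but $B$ is unknown.

Lepski's method suggests clipping the finest prediction to within about $\epsilon_i$ of each coarser prediction $f_i$. This inherits the mistakes of every model coarser than the best one. Their bias terms $KB/\epsilon_i$ sum geometrically. Their estimation errors, however, cost $s$ each and may fall on different contexts, so this argument loses a logarithm.

The disputed sets remove the logarithm. At an undisputed level $i\ge k$, the center of $I_i$ is close to $f_k$. Mistakes at all undisputed levels can therefore be charged to the single model $f_k$. At a disputed level we use $h_i$, which is sampled at $i^2$ times the rate of $f_i$. Its estimation error costs $s/i^2$, which is summable.

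Finally, we must pay for the extra samples. A dispute at level $i$ implies that some fitted model has an error of order $\epsilon_i$. When $B$ is small, coarse disputes are therefore rare. When $B$ is large, their cost is absorbed by $\sqrt{KB}$.

### 2.4 Main result

**Theorem 1.** Suppose Assumption 1 holds, and fix $T$. With probability at least $1-\delta$, Clip-FALCON satisfies
$$
\mathbb E_{x\sim D_{\mathcal X}}\mathrm{Reg}_t(x)\le C\Big(\sqrt{KB}+\sqrt{K\xi_{m(t)}}\Big)\quad\text{for every }t\ge1,
$$
and
$$
R_T\le C\Big(\sqrt{KB}\,T+\sum_{t=1}^T\sqrt{K\xi_{m(t)}}\Big).
$$

For example, the rate $\xi(n,\zeta)=O(\ln(|\mathcal F|/\zeta)/n)$ gives
$$
R_T=O\Big(\sqrt{KB}\,T+\sqrt{KT\ln(|\mathcal F|\ln T/\delta)}\Big).
$$

Theorem 1 follows from a deterministic statement, in which the distribution $Q$ may be chosen after the run.

**Theorem 2.** Consider any run of Clip-FALCON, any distribution $Q$ on contexts, and any $\beta\ge0$ and $v\ge1$. Suppose that in every epoch $m$, each call $\mathrm{Fit}(w,\rho)$ returns a model with
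$$
\|\hat f-f^*\|_{w,Q}^2\le\beta+8v\xi_m/\rho. \tag{3}
$$
Then $\mathbb E_{x\sim Q}\mathrm{Reg}_t(x)\le C\big(\sqrt{K\beta}+v\sqrt{K\xi_{m(t)}}\big)$ for every $t$.

To apply this to subpopulations, suppose each weight $w$ has a best approximation $f^{(w)}\in\arg\min_{f\in\mathcal F}\|f-f^*\|_w$. For a set $S$ of positive probability, define
$$
B_S=\sup_w\|f^{(w)}-f^*\|^2_{w,\,D_{\mathcal X}(\cdot\mid S)} .
$$
This is the squared bias that the population regressions have on $S$. It depends only on $D$ and $\mathcal F$. When $S$ is the whole context space, it equals the approximation error under uniformly sampled arms.

**Corollary 1.** Let $\mathcal F$ be convex, and suppose the oracle returns elements of $\mathcal F$ and satisfies (2). With probability at least $1-\delta$, simultaneously for all rounds $t$ and all sets $S$ of positive probability,
$$
\mathbb E_{x\sim D_{\mathcal X}}\big[\mathrm{Reg}_t(x)\,\mathbb 1\{x\in S\}\big]\le C\Big(D_{\mathcal X}(S)\sqrt{KB_S}+\sqrt{K\xi_{m(t)}}\Big).
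$$

A subpopulation with $B_S=0$ thus receives the well-specified rate, however wrong the class is elsewhere.

### 2.5 Lower bound

No plug-in rule can improve the order of $\sqrt{KB}$. In the instance of KHA's Theorem 2, every model ignores the context, so every plug-in rule does too. KHA show that any context-independent kernel has regret $\sqrt{(K-1)B}$ per round on that instance.

Our lower bound concerns the training samples. Say that a plug-in rule *uses long windows* if, for some $\kappa>0$, each call made just after round $t$ receives exactly the last $n$ rounds, for a scheduled $n\ge\kappa t$. This covers fitting on the whole history, fitting on the last doubling epoch, and any combination of the two.

**Theorem 3.** Let $K=2$ and $\xi(n,\zeta)=8\ln(e/\zeta)/n$. Suppose a plug-in rule uses long windows, and has $\mathbb E R_T=o(T)$ for every instance and oracle satisfying Assumption 1 with $B=0$. Then for every $B\in(0,1]$, there are an instance and an oracle satisfying Assumption 1 with that $B$ such that, with probability at least $0.99$, the optimal arm is played in a vanishing fraction of rounds and $R_T/T\to1/2$.

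Safe-FALCON escapes this conclusion by monitoring rewards. Clip-FALCON escapes it by subsampling.

### 2.6 The example revisited

Theorem 3 chooses the oracle adversarially. The next result uses ordinary least squares.

**Proposition 1.** In example (1), let $0<\eta\le10^{-4}$. Least squares satisfies (2) with $\xi(n,\zeta)=C\ln(e/\zeta)/n$. With this oracle and rate:

1. FALCON+ with doubling epochs almost surely ends up alternating between epochs whose per-round regret tends to $0$ and epochs whose per-round regret tends to $1/6$.
2. Safe-FALCON almost surely has linear regret at context 1, although $B_{\{1\}}=0$.
3. For each $T$, Clip-FALCON has $R_T=\tilde O(\sqrt T)$ with probability at least $1-\delta$.

In particular, Safe-FALCON does not satisfy the conclusion of Corollary 1.

## 3 Discussion

Optimal adaptation to misspecification does not require detecting it. It can be done separately at each context, and doing so gives guarantees for every round and every subpopulation.

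Clip-FALCON makes $O(\log^2T)$ oracle calls, where Safe-FALCON makes $O(\log T)$. Our constants are large and have not been optimized. We do not know whether Theorem 3 remains true when the oracle must be exact least squares.

## Appendix A: Outline and preliminaries

Appendix B proves the upper bounds, Appendix C proves Theorem 3, and Appendix D proves Proposition 1.

The conditions on $\xi$ give $1\le n_m\xi_m\le n_{m+1}\xi_{m+1}$. Hence
$$
s_1\ge1,\qquad s_m\le\sqrt2\,s_{m+1},\qquad 4^ms_m\ge1. \tag{4}
$$
In particular, the largest scale of each epoch is at least every estimated gap.

## Appendix B: Proof for upper bound

### B.1 High probability event

**Lemma 1.** Under Assumption 1, with probability at least $1-\delta/2$, every call $\mathrm{Fit}(w,\rho)$ in every epoch $m$ satisfies
$$
\|\hat f-f^*\|_w^2\le B+8\xi_m/\rho.
$$
Under the hypotheses of Corollary 1, with the same probability, every call satisfies $\|\hat f-f^{(w)}\|_w^2\le8\xi_m/\rho$.

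*Proof.* Condition on the history before the relevant Play. This fixes $p$, $w$ and $\rho$. The number $N$ of kept rounds is $\mathrm{Binomial}(n_m,\rho z_w)$. Given $N$, the kept rounds are independent draws from $D_w$.

If $\rho z_wn_m<8\ln(1/\zeta_m)$, then any two models have squared distance at most $z_w\le8\xi_m/\rho$, and both claims hold.

Otherwise, the Chernoff bound gives $N\ge\rho z_wn_m/2$ with probability at least $1-\zeta_m$. In that case
$$
z_w\,\xi(N,\zeta_m)\le\frac{2N\xi(N,\zeta_m)}{\rho n_m}\le\frac{2\xi_m}{\rho},
$$
and the first claim follows from Assumption 1. For the second claim, use (2) and the projection inequality for convex sets,
$$
\|\hat f-f^{(w)}\|_w^2\le\|\hat f-f^*\|_w^2-\|f^{(w)}-f^*\|_w^2 .
$$

Each call fails with probability at most $2\zeta_m$, and epoch $m$ has at most $3m$ calls. Finally, $\sum_m6m\zeta_m\le\delta/2$. ∎

**Remark 1.** Suppose instead that the oracle has error at most $B+\xi$ under every action kernel, with contexts drawn from $D_{\mathcal X}$, as in Krishnamurthy et al. (2023). Let $p_w$ be the kernel of $\mathrm{Play}(w)$, and let Fit keep each round with probability $\rho p_w/p$.

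This ratio is at most one. For $a\ne\hat a$, use $\rho w\le u$. For $\hat a$, use $w_i\ge u$ in the first half, and $\rho_i\le1/4\le p(\hat a\mid x)$ in the second. The kept rounds have contexts from $D_{\mathcal X}$ and arms from $p_w\ge w/K$. The proof above, with $1$ in place of $z_w$, gives the first claim of Lemma 1. Theorem 1 therefore holds for this variant too.

### B.2 Analysis at one context

This subsection is deterministic. Fix an epoch $m$ and a context $x$, and drop $x$ from the notation. Define
$$
E_k=\sum_aw_k(a)\big(f_k(a)-f^*(a)\big)^2,\qquad
H_i=\sum_{a\in W_i}\big(h_i(a)-f^*(a)\big)^2,
$$
with $H_0=0$. If $k\le i$ and $g(a)\le\epsilon_i$, then $w_k(a)\ge\epsilon_k/(2\epsilon_i)$, so
$$
\big(f_k(a)-f^*(a)\big)^2\le2\epsilon_iE_k/\epsilon_k. \tag{5}
$$
We track the potential
$$
Y_m=\max_a\Big(|\bar f_m(a)-f^*(a)|-\tfrac12\Delta(a)\Big)\in[0,1].
$$
For a round $t$ of the epoch, let $G_t=\sum_ap_t(a)g(a)$ be its estimated regret.

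**Lemma 2.** Every arm satisfies $\Delta(a)\le2g(a)+4Y_m$ and $g(a)\le\frac32\Delta(a)+2Y_m$. Consequently $\mathrm{Reg}_t\le2G_t+4Y_m$.

*Proof.* Let $\mu=\max_af^*(a)$. The definition of $Y_m$ gives
$$
\mu-\tfrac32\Delta(a)-Y_m\le\bar f_m(a)\le\mu-\tfrac12\Delta(a)+Y_m .
$$
Maximizing over $a$ shows that $|\bar f_m(\hat a)-\mu|\le Y_m$. Subtracting the displayed bounds from $\bar f_m(\hat a)$ proves both inequalities. ∎

The next lemma holds for every $k$, although the algorithm never selects one.

**Lemma 3.** For every $k\in\{0,\dots,m\}$,
$$
Y_{m+1}\le\frac{Y_m}2+\frac{\epsilon_k}{16}+Z_k,\qquad\text{where }\ 
Z_k=32\Big(\frac{E_k}{\epsilon_k}+\sum_{i=k}^m\frac{H_i}{\epsilon_i}\Big).
$$

*Proof.* Fix an arm $a$. Let $j$ be the smallest index with $j\ge k$ and $\epsilon_j\ge g(a)$. It exists by (4), and $\epsilon_j\le\epsilon_k+4g(a)$.

We claim that for each $i\ge j$, the interval $I_i$ contains a point within $Z_k$ of $f^*(a)$. We use the inequality $|e|\le\epsilon_i/64+16e^2/\epsilon_i$, valid for all real $e$. If $a\in W_i$, the center of $I_i$ satisfies
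$$
|h_i(a)-f^*(a)|\le\epsilon_i/64+16H_i/\epsilon_i .
$$
If $a\notin W_i$, then $|f_0(a)-f_k(a)|\le\epsilon_i/64$, because $g(a)\le\epsilon_i$ and $k\le i$. By (5), the center then satisfies
$$
|f_0(a)-f^*(a)|\le\epsilon_i/32+32E_k/\epsilon_k .
$$
The radius of $I_i$ is $\epsilon_i/32$, so the claim holds in both cases.

After the projection onto $I_j$, we therefore have $|y-f^*(a)|\le\epsilon_j/16+Z_k$. Each later projection preserves this bound, since its result lies between the current $y$ and the point supplied by the claim. By Lemma 2,
$$
|\bar f_{m+1}(a)-f^*(a)|\le\frac{\epsilon_k}{16}+\frac{g(a)}4+Z_k
\le\frac{\epsilon_k}{16}+\frac38\Delta(a)+\frac{Y_m}2+Z_k .
$$
Subtract $\Delta(a)/2$ and maximize over $a$. ∎

**Lemma 4.** Every round of epoch $m$ has $G_t\le m^2s$. Moreover, for every $\lambda\ge s$,
$$
G_t\le2\lambda+2^{16}\sum_{k=0}^m\min\Big\{2^{-k},\frac s\lambda\Big\}\frac{E_k}{\epsilon_k}.
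$$

*Proof.* In the first half of the epoch, $p_t(a)g(a)\le s/K$ for every arm, so $G_t\le s$.

In the second half, $G_t=0$ if no arm is disputed at $x$. Otherwise, let $i$ be the largest level at which some arm is disputed. An arm in $W_j$ has $\rho_jg(a)\le j^2s$, so
$$
G_t\le i^2s\le2\cdot2^is .
$$
This proves the first claim, and also the second when $2^is\le\lambda$.

Suppose $2^is>\lambda$, and take $a\in W_i$. Two of the values $f_0(a),\dots,f_i(a)$ differ by more than $\epsilon_i/64$. Hence some $k\le i$ has $|f_k(a)-f^*(a)|>\epsilon_i/128$, and (5) gives $\epsilon_i\le2^{15}E_k/\epsilon_k$. Since $2^{-i}\le\min\{2^{-k},s/\lambda\}$,
$$
2^is=2^{-i}\epsilon_i\le2^{15}\min\{2^{-k},s/\lambda\}\,E_k/\epsilon_k .
$$
This proves the second claim. ∎

### B.3 Proof of Theorem 2

Put $d=\sqrt{K\beta}$. We may assume $d\le1$, since regret is at most one. In every epoch, (3) gives
$$
\frac{\mathbb E_QE_k}{\epsilon_k}\le\frac{d^2}{\epsilon_k}+vs,\qquad
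\frac{\mathbb E_QH_i}{\epsilon_i}\le\frac{d^2}{\epsilon_i}+\frac{vs}{i^2}\quad(i\ge1). \tag{6}
$$
Let $k$ be the smallest index with $\epsilon_k\ge d$, which exists by (4). Then $\epsilon_k\le s+4d$, $d^2/\epsilon_k\le d$ and $\sum_{i\ge k}d^2/\epsilon_i\le4d/3$. Lemma 3 yields
$$
\mathbb E_QY_{m+1}\le\tfrac12\mathbb E_QY_m+\frac{s_m+4d}{16}+32\Big(\frac{7d}3+3vs_m\Big)
\le\tfrac12\mathbb E_QY_m+75d+97vs_m .
$$
We have $Y_1\le s_1$, $s_m\le\sqrt2\,s_{m+1}$ and $(250+97)\sqrt2\le500$. By induction,
$$
\mathbb E_QY_m\le150d+500vs_m . \tag{7}
$$
Next apply Lemma 4 with $\lambda=d+s$. By (6),
$$
\mathbb E_QG_t\le2\lambda+2^{16}\Big(\frac{4d^2}{3\lambda}+2vs\Big)\le C(d+vs).
$$
Lemma 2 completes the proof. ∎

### B.4 Proofs of Theorem 1 and Corollary 1

On the event of Lemma 1, condition (3) holds with $Q=D_{\mathcal X}$, $\beta=B$ and $v=1$. Theorem 2 gives the per-round bound of Theorem 1. By Azuma's inequality, with probability at least $1-\delta/2$,
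$$
R_T\le\sum_{t=1}^T\mathbb E_{x\sim D_{\mathcal X}}\mathrm{Reg}_t(x)+\sqrt{8T\ln(2/\delta)} . \tag{8}
$$
The last term is absorbed because $\xi_{m(t)}\ge\ln(2/\delta)/T$ for $t\le T$. This proves Theorem 1.

For Corollary 1, work on the second event of Lemma 1, which does not depend on $S$. For any $S$, put $Q=D_{\mathcal X}(\cdot\mid S)$. Every call satisfies
$$
\|\hat f-f^*\|_{w,Q}^2\le2\|f^{(w)}-f^*\|_{w,Q}^2+\frac{2\|\hat f-f^{(w)}\|_w^2}{D_{\mathcal X}(S)}
\le2B_S+\frac{16\xi_m}{\rho\,D_{\mathcal X}(S)} . \tag{9}
$$
Apply Theorem 2 with $\beta=2B_S$ and $v=2/D_{\mathcal X}(S)$, and multiply by $D_{\mathcal X}(S)$. ∎

## Appendix C: Proof for lower bound

Call $(1/2,0)$ the *low* vector and $(1/2,1)$ the *high* vector. All rewards below are noiseless.

Fix an integer $\nu\ge1$. Consider a context at which calls with fewer than $\nu$ samples predict high, and all other calls predict low. Let $q_t^\nu$ be the probability that the rule plays arm 2 there in round $t$. By the definition of a plug-in rule, this sequence is deterministic and does not depend on the instance.

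**Step 1: consistency forces the rule to abandon early predictions.** Take two equally likely contexts, both with low rewards. The oracle returns $f^*$, except that it predicts high at context 2 when its sample has size $n<\nu$ and does not contain context 2.

Let $b$ be the probability of context 2 under $D_w$. The oracle's mean squared error is at most $b$, and it errs with probability at most $e^{-nb}$. If $b>\xi(n,\zeta)$, this probability is below $\zeta$. So Assumption 1 holds with $B=0$.

Calls with $n<\nu$ are made before time $\nu/\kappa$. With probability at least $2^{-\nu/\kappa}$, context 2 does not appear by that time. Hence
$$
\mathbb ER_T\ge\tfrac14\,2^{-\nu/\kappa}\sum_{\nu/\kappa<t\le T}q_t^\nu .
$$
It follows that $\sum_{t\le T}q_t^\nu=o(T)$ for every $\nu$. Since the windows are long, the average of $q^\nu$ over a scheduled window tends to zero as the window length grows.

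**Step 2: an oracle that changes one context at a time.** Take $N=\lceil8/B\rceil$ equally likely contexts, all with high rewards. Choose $\nu_1$ so large that
$$
\sum_{n\ge\nu_1}\frac n\kappa\,e^{-nB^2/8}\le0.01 .
$$
By Step 1, we can choose $\nu_1<\nu_2<\dots<\nu_N$ so that, for $j<N$, the average of $q^{\nu_j}$ is at most $B/8$ on every scheduled window of length at least $\nu_{j+1}$.

Let $J_n=\{j:\nu_j\le n\}$, and let $\psi_n$ be the model that predicts low on $J_n$ and high elsewhere. Given $n$ samples, the oracle returns $\psi_n$ if at most a fraction $B/2$ of them lie in $J_n\times\{2\}$. Otherwise it returns $f^*$.

The mean squared error of $\psi_n$ under $D_w$ is the probability $b$ of $J_n\times\{2\}$. If $b>B+\xi(n,\zeta)$, the Chernoff bound shows that $\psi_n$ is returned with probability at most $e^{-nb/8}\le\zeta$. So Assumption 1 holds.

**Step 3: the run.** Consider an auxiliary run in which the oracle always returns $\psi_n$. Its rounds are independent, and arm 2 is played at context $j$ with probability $q_t^{\nu_j}$. By Step 1 and the strong law of large numbers, the frequency of arm 2 tends to zero, and so $R_T/T\to1/2$.

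In a window of length $n\ge\nu_1$, the expected fraction of samples in $J_n\times\{2\}$ is at most $1/N+B/8\le B/4$. Here $1/N$ accounts for the largest element of $J_n$, and $B/8$ for the others. By Hoeffding's inequality, the fraction exceeds $B/2$ with probability at most $e^{-nB^2/8}$.

There are at most $n/\kappa$ distinct windows of length $n$, and $J_n$ is empty for $n<\nu_1$. The true run therefore coincides with the auxiliary run with probability at least $0.99$. ∎

## Appendix D: Detailed introduction example

Suppose a sample has $N$ pulls of arm 2 at context 2, and $M$ occurrences of context 3. Least squares returns
$$
\hat\theta=\frac{\eta^2M}{\eta^2M+N},
$$
where we take $\hat\theta=0$ if $M=N=0$.

**The oracle rate.** Fix a distribution $D_w$. Its population minimizer $\theta^*$ is given by the same formula with probabilities in place of counts. Put $\psi=\phi_1-\phi_0$, $\sigma^2=\mathbb E\psi^2$ and $L=\ln(e/\zeta)$. The excess risk is $\sigma^2(\hat\theta-\theta^*)^2$, which is at most $CL/n$ if $n\sigma^2\le CL$.

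Otherwise, write $\hat{\mathbb E}$ for the empirical mean, so that
$$
\hat\theta-\theta^*=-\,\hat{\mathbb E}\big[\psi(\phi_{\theta^*}-f^*)\big]\big/\hat{\mathbb E}\psi^2 .
$$
The terms of the numerator are centered, bounded by one, and have variance at most $\sigma^2$. By Bernstein's inequality, with probability at least $1-\zeta$ the numerator is $O(\sigma\sqrt{L/n})$ and the denominator is at least $\sigma^2/2$. This proves (2).

**Part 1.** Here $m$ indexes the epochs of FALCON+, which have lengths $\ell_m\asymp2^m$. Both FALCON+ and Safe-FALCON use deterministic parameters $\gamma_m\asymp\sqrt{\ell_m/\ln m}$. Implied constants may depend on $\eta$ and on the algorithm's inputs.

Let $\theta_m$ be the estimate used in epoch $m$, let $q_m$ be the probability of arm 2 at context 2, and let $N_m,M_m$ be the counts in that epoch. If $\theta_m\ge1/2$, then $q_m\ge1/2$. Otherwise,
$$
\tfrac12-\theta_m=(1/q_m-2)/\gamma_m . \tag{10}
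$$
Put $\alpha_m=\sqrt{m/\ell_m}$, so that $1/\gamma_m=O(\alpha_m)$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for all large $m$, the ratios $N_m/\ell_m$ and $M_m/\ell_m$ are within $\alpha_m$ of $q_m/3$ and $1/3$. Hence
$$
\theta_{m+1}=\frac{\eta^2}{\eta^2+q_m}+O(\alpha_m). \tag{11}
$$
For large $m$, it follows that $\theta_m\ge1/2$ implies $\theta_{m+1}\le1/4$, and that $\theta_m\le1/4$ implies $\theta_{m+1}\ge3/4$. The per-round regret tends to $0$ along epochs with $\theta_m\le1/4$, and to $1/6$ along epochs with $\theta_m\ge3/4$.

It remains to rule out that $\theta_m<1/2$ for all large $m$. On that event, (11) gives $q_m\ge\eta^2/2$ eventually. Then (10) gives $\theta_m=1/2+O(\alpha_m)$, and (11) gives $q_m=\eta^2+O(\alpha_m)$. Using (10) again,
$$
\theta_{m+1}=\tfrac12-(\eta^{-2}-2)/\gamma_{m+1}+O(\alpha_m^2).
$$
Given $M_m$, this confines $N_m=\eta^2M_m(1/\theta_{m+1}-1)$ to $O(m)$ integers.

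Given the past and $M_m$, the count $N_m$ is $\mathrm{Binomial}(\ell_m-M_m,\,q_m/2)$. When $M_m\le\ell_m/2$ and $q_m\ge\eta^2/2$, each of its values has probability $O(\ell_m^{-1/2})$. Since $m/\sqrt{\ell_m}\to0$, the event has probability zero.

**Part 2.** Until its test fails, Safe-FALCON follows the dynamics of Part 1. At the end of epoch $m$, at time $t$, the test requires cumulative reward at least $t\,l_{m-1}-o(t)$. Here $l_{m-1}$ is the largest lower confidence bound on the mean reward of an earlier epoch, and the confidence widths tend to zero.

Suppose the test never fails. The good epochs give $\liminf_m l_m\ge1/2$. But each epoch contains half of the rounds so far, so at the end of a bad epoch the cumulative reward is at most $(5/12+o(1))t$. This is a contradiction.

The test therefore fails almost surely. Safe-FALCON then uses one earlier kernel forever, and that kernel plays arm 2 at context 1 with positive probability.

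**Part 3.** For every weight, $\|f^{(w)}-f^*\|_w^2\le\|\phi_0-f^*\|_w^2\le\eta^2/3$. Hence $B_{\{x\}}\le\eta^2$ for each context $x$. On the event of Lemma 1, inequality (9) lets us apply (7) to the point mass at $x$, with $d=2\eta$ and $v=6$. This gives
$$
Y_m(x)\le300\eta+3000s_m .
$$
If $s_m\le10^{-5}$, then $Y_m(x)\le1/16$. Since $\Delta\in\{0,1/2\}$, Lemma 2 gives $\Delta\le4g$, and Lemma 4 gives $\mathrm{Reg}_t(x)\le4m^2s_m$. If $s_m>10^{-5}$, then trivially $\mathrm{Reg}_t(x)\le10^5s_m$. Summing over rounds and applying (8) gives $R_T=\tilde O(\sqrt T)$. ∎
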